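# How Many Digits of the Exact Log-Rank $p$-Value Can Be Computed in Polynomial Time?

Claude

*Autonomous unpublished manuscript*

## Abstract

Genome-wide survival studies need accurate $p$-values for the log-rank test under its exact permutational distribution. For $n$ patients, the known approximation schemes give $O(\log n)$ digits in polynomial time. We ask how many digits can be obtained, and show that the answer is set by the censoring rate. Suppose that the group sizes are proportional to $n$ and that at most a fraction $f$ of the patients is censored, where $0<f\le\log 2$. Then $n^\theta$ digits can be computed in polynomial time for every $\theta<e^{-f}$, and computing them is NP-hard for every $\theta>e^{-f}$. For heavier censoring the threshold is given by Dickman's function, and we also determine it for unbalanced groups. The algorithm that attains the threshold is a truncated Fourier series. When censoring is random or absent, the same series gives $n/(\log n)^{1+o(1)}$ digits.

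## Introduction

A genomic survival study applies the log-rank test once for each of many variants, often to groups of very different sizes. Vandin, Papoutsaki, Raphael and Upfal [1] showed that the normal approximation is unreliable in this setting. They argued for the exact permutational distribution, and gave an algorithm, ExaLT, that approximates its $p$-value within a factor $1+\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$. They also conjectured that exact computation is #P-complete.

These two statements leave a wide gap. The exact $p$-value is a fraction with denominator $\binom n{n_1}$, where $n_1$ is the size of one group, so it can take order $n$ digits to specify. ExaLT gives $O(\log n)$ digits in polynomial time. We ask where between $\log n$ and $n$ the problem becomes hard.

There are two difficulties. First, a very accurate smooth approximation requires control of the characteristic function at exponentially large frequencies. There its size depends on the divisibility properties of the numbers of patients at risk, and censoring selects an arbitrary subset of these numbers. Second, hardness of the exact problem would not locate the boundary. A matching lower bound must hide a small hard instance in a cohort with many observed events, and keep it visible at the stated precision.

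We resolve both, and the two bounds meet. The worst censoring patterns are those in which an event is observed only when the number at risk has no large prime factor. The density of such numbers is given by Dickman's function, which therefore determines the threshold.

## Materials and Methods

### Background: The Log-Rank Test

As in [1], we assume that there are no tied times. We index the patients in reverse order of time, so that patient $m$ leaves the study when $m$ patients are at risk. Let $E\subseteq\{1,\dots,n\}$ be the set of uncensored patients. Let $z_m\in\{0,1\}$ be the group label of patient $m$, and let $R_m=z_1+\dots+z_m$. The log-rank statistic is

$$V=V_E=\sum_{m\in E}\Big(z_m-\frac{R_m}{m}\Big)=\sum_{m=1}^n a_mz_m,\qquad a_m=\mathbf 1_E(m)-\sum_{i\in E,\ i\ge m}\frac1i .$$

Note that $|V|\le n$, and that replacing $z$ by $1-z$ negates $V$. Under the permutational null distribution, $z$ is uniform among the vectors with $n_1$ ones. We assume $1\le n_1\le n/2$ and put $\lambda=n_1/n$. For a rational $v\ge0$, the $p$-value is

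$$\mathrm{pv}(v)=\Pr(|V|\ge v).$$

Logarithms are natural. We write $L=\log n$, $\ell=\log\log n$ and $e(x)=e^{2\pi ix}$. The distance from $x$ to the nearest integer is $\|x\|$.

### Dickman's Function

For fixed $0<\theta\le1$, the number of integers $m\le n$ with no prime factor above $n^\theta$ is $(\varrho(1/\theta)+o(1))n$, where $\varrho$ is Dickman's function [2, Ch. III.5]. This function is continuous and decreases strictly from 1 to 0 on $[1,\infty)$. On $[1,2]$ it equals $1-\log u$. For $0<\eta<1$ we define $\theta(\eta)\in(0,1)$ by

$$\varrho\big(1/\theta(\eta)\big)=\eta .$$

In particular, $\theta(1-f)=e^{-f}$ for $0<f\le\log2$.

### Choice of Method and Earlier Work

ExaLT is closely related to the approximation schemes for counting knapsack solutions [3], which have recently become much faster [4]. Their cost remains polynomial in $1/\varepsilon$. Edgeworth expansions of fixed order for rank tests [5] have polynomially small error, and so also give $O(\log n)$ digits. Fourier inversion is a classical alternative [6, 7]. It was set aside in [1] because no error bound was available for this problem. We supply such a bound.

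The arithmetic in our proofs builds on work on unit fractions. Croot [8], Bloom [9], and Liu and Sawhney [10] bound similar Fourier coefficients by observing that two nearby integers cannot share many prime factors. We use this idea throughout, and the three-factor integers of Lemma 5 are close to a suggestion in [10, §1.2]. Benatar and Nishry (see [11]) obtained signed harmonic sums as small as $\exp(-n^{1/3-\varepsilon})$. Klurman, Munsch and Sun [12] treat signed harmonic sums over dense sets, and there too the integers without large prime factors are an obstruction. Encoding constraints by prime denominators appears in Wojtczak's hardness proof for rational subset sum [13]. To our knowledge, none of these works gives the sharp count in Lemma 4 or a threshold for computation.

### The Algorithm

Let $\phi(t)=\mathbb E\,e(tV)$. For $0<v\le n$ the algorithm evaluates

$$\widetilde{\mathrm{pv}}(v)=1-\frac v{2n}-\sum_{k=1}^{8n^2}\frac{2}{\pi k}\,\sin\Big(\frac{\pi kv}{2n}\Big)\,\mathrm{Re}\,\phi\Big(\frac k{4n}\Big).\tag{1}$$

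For other $v$ the $p$-value is 0 or 1.

To compute $\phi(t)$, let $\phi_{m,r}$ be the conditional expectation of $e(t\sum_{i\le m}a_iz_i)$ given $R_m=r$. Then $\phi_{0,0}=1$, $\phi(t)=\phi_{n,n_1}$, and

$$\phi_{m,r}=\Big(1-\frac rm\Big)\phi_{m-1,r}+\frac rm\,e(ta_m)\,\phi_{m-1,r-1},$$

where terms with coefficient zero are omitted. The coefficients have absolute values summing to 1, so rounding errors accumulate only additively. Hence (1) can be evaluated to within $e^{-b}$ using $O(n^3n_1)$ arithmetic operations and evaluations of elementary functions, each to $O(b+\log n)$ bits.

The number of terms in (1) does not depend on the required accuracy. The question is how close (1) is to the true $p$-value.

## Results

### Arbitrary Censoring

**Theorem 1.** *Fix $0<\eta<1$ and $0<\nu\le1$. Let $n_1=n_1(n)\le n/2$ be computable in time polynomial in $n$, with $n_1=n^{\nu+o(1)}$. Put*

$$\theta^*=\min\{\nu,\ \theta(\eta)\}.$$

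*For fixed $\theta>0$, consider the problem of computing $\mathrm{pv}(v)$ with absolute error at most $\exp(-n^\theta)$, given $v$ and a censoring pattern with $|E|\ge\eta n$.*

*(a) If $\theta<\theta^*$, the problem is solvable in deterministic polynomial time. For large $n$ it suffices to evaluate (1).*

*(b) If $\theta>\theta^*$, the problem is NP-hard under polynomial-time Turing reductions.*

A variant carried by a fixed percentage of patients has $\nu=1$. At the censoring rates reported in [1] for the glioblastoma, ovarian and lung cohorts (30%, 43% and 60%), the threshold is then about 0.74, 0.65 and 0.55.

Part (a) also gives the conservative estimates needed for multiple testing. Adding $\exp(-n^\theta)$ to the output gives an upper bound on $\mathrm{pv}(v)$. If $\mathrm{pv}(v)\ge\exp(-n^\theta/2)$, this bound has relative error at most $2\exp(-n^\theta/2)$.

### Random Censoring

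The hard patterns in Theorem 1 are atypical.

**Theorem 2.** *Fix $\kappa>0$. Suppose that in some range of at least $\kappa n$ consecutive indices, the patients are uncensored independently, each with probability at least $\kappa$. Then, with probability $1-o(1)$ over $E$, for all $1\le n_1\le n/2$ and $0<v\le n$,*

$$|\widetilde{\mathrm{pv}}(v)-\mathrm{pv}(v)|\le40n^2\exp\Big(-\frac{n_1}{\log n\,(\log\log n)^6}\Big).$$

*In the absence of censoring, the bound holds for all large $n$.*

When $n_1$ is proportional to $n$, no continuous approximation can improve this exponent by more than a power of $\log\log n$.

**Proposition 3.** *For every $E$ and $n_1$, the statistic $V$ takes at most $\exp(O(n\ell^2/L))$ values. Consequently, every continuous function of $v$ differs from $\mathrm{pv}(v)$ somewhere by at least $\exp(-O(n\ell^2/L))$.*

The exact recursion in [1] stores the values of partial sums of $V$, and each partial sum is the statistic of a smaller set $E$. Proposition 3 therefore also shows that this recursion runs in subexponential time, provided equal values are merged.

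## Discussion

Unless P = NP, the number of digits of the permutational log-rank $p$-value that can be computed in polynomial time is $n^{\theta^*+o(1)}$ in the worst case. A single Fourier series attains this exponent for every censoring rate and every group size covered by Theorem 1.

The results have three limitations. First, they are asymptotic. The constants are not optimized, and we make no claim about accuracy for a few hundred patients. Second, our error is absolute. For $p$-values below that error, ExaLT still gives a relative guarantee and (1) does not. Third, the hardness result allows any rational threshold $v$, as does the counting problem posed in [1]. It does not require $v$ to be a value attained by the statistic.

---

# Supplementary Information

## Background

Besides Dickman's theorem, the prime number theorem and Mertens' estimate for $\sum1/p$, we use four published results.

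* **Selberg's polynomials** [14, Ch. 1]. For an arc $I\subset\mathbb R/\mathbb Z$ and an integer $K\ge1$, there are trigonometric polynomials $S^-\le\mathbf 1_I\le S^+$ of degree at most $K$ with $\int|S^\pm-\mathbf 1_I|=1/(K+1)$.
* **Primes in short intervals** [15]. For large $x$, the interval $(x,x+x^{3/5}]$ contains a prime.
* **Concentration** [16, Cor. 2.3 and Thm. 2.10]. A hypergeometric variable with mean $h$ differs from $h$ by more than $h/2$ with probability at most $2e^{-h/12}$.
* **Three-dimensional matching** [17, SP1]. Given disjoint sets $U_1,U_2,U_3$ of equal size and a family of triples in $U_1\times U_2\times U_3$, it is NP-complete to decide whether some subfamily covers each element exactly once. This remains true when each element lies in at most three triples.

## Accuracy of the Algorithm

### The characteristic function

The error of (1) is governed by

$$\Delta(t)=\sum_{m\in E}\|t/m\|^2 .$$

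**Lemma 1.** *For all real $t$, $\ |\phi(t)|\le4n\exp(-\lambda\Delta(t)/4)$.*

*Proof.* We use the conditioning formula of Erdős and Rényi [18]. The vector $z$ is distributed as $n$ independent Bernoulli$(\lambda)$ variables conditioned to have sum $n_1$. This event has probability at least $1/(n+1)$, because $n_1$ is the mode of the sum. Detecting it by an integral gives

$$|\phi(t)|\le(n+1)\int_0^1\prod_{m=1}^n\big|1-\lambda+\lambda e(y+ta_m)\big|\,dy .$$

Since $\lambda\le1/2$,

$$|1-\lambda+\lambda e(x)|^2=1-4\lambda(1-\lambda)\sin^2\pi x\le e^{-8\lambda\|x\|^2}.$$

Put $\Sigma=\sum_{m<n}\|t(a_{m+1}-a_m)\|^2$. The triangle inequality gives $\Sigma\le4\sum_m\|y+ta_m\|^2$ for every $y$. Hence $|\phi(t)|\le(n+1)e^{-\lambda\Sigma}$.

It remains to compare $\Sigma$ with $\Delta(t)$. We have

$$a_{m+1}-a_m=\mathbf 1_E(m+1)-\mathbf 1_E(m)+\frac{\mathbf 1_E(m)}m .$$

Let $j$ be the number of $m<n$ with $m\notin E$ and $m+1\in E$. Each contributes $\|t\|^2$ to $\Sigma$, so $j\|t\|^2\le\Sigma$. At most $j+1$ indices $m<n$ have $m\in E$ and $m+1\notin E$. For every $m\in E$ with $m<n$,

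$$\|t/m\|^2\le2\|t(a_{m+1}-a_m)\|^2+2\|t\|^2\,\mathbf 1[m+1\notin E].$$

Summing, and allowing $1/4$ for $m=n$, we get

$$\Delta(t)\le2\Sigma+2(j+1)\|t\|^2+\tfrac14\le4\Sigma+1.$$

The lemma follows because $(n+1)e^{\lambda/4}\le4n$. ∎

### Truncating the series

**Lemma 2.** *Let $b>0$. If $\lambda\Delta(t)\ge8b$ whenever $2n\le t\le e^b$, then $|\widetilde{\mathrm{pv}}(v)-\mathrm{pv}(v)|\le40n^2e^{-b}$ for all $0<v\le n$.*

*Proof.* Regard $Y=V/(4n)\in[-1/4,1/4]$ as a point of $\mathbb R/\mathbb Z$, and let $I$ be the open arc $(-v/4n,\,v/4n)$. Then $1-\mathrm{pv}(v)=\Pr(Y\in I)$, and (1) states that

$$1-\widetilde{\mathrm{pv}}(v)=\sum_{|k|\le8n^2}\widehat{\mathbf 1_I}(k)\,\phi(k/4n).\tag{2}$$

Take Selberg's polynomials with $K=\lfloor e^b\rfloor$. The probability $\Pr(Y\in I)$ lies between the two numbers

$$\mathbb E\,S^\pm(Y)=\sum_{k}\widehat{S^\pm}(k)\,\phi(k/4n).\tag{3}$$

For every $k$ we have $|\widehat{S^\pm}(k)-\widehat{\mathbf 1_I}(k)|\le1/(K+1)\le e^{-b}$, and so $|\widehat{S^\pm}(k)|\le2$. The terms of (3) with $|k|\le8n^2$ therefore differ from (2) by at most $17n^2e^{-b}$ in total.

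There are at most $2K$ other nonzero terms, and each has $2n\le|k|/4n\le e^b$. By Lemma 1 they contribute at most $2K\cdot2\cdot4ne^{-2b}\le16ne^{-b}$. ∎

### Arbitrary censoring

To bound $\Delta(t)$ from below, we must show that few integers $m$ nearly divide $t$. We will use the following observation three times.

**Lemma 3.** *Let $\mathcal P$ be a nonempty finite set of primes and let $0<\gamma\le1$. Suppose that any two distinct members of a set $\mathcal X$ of integers have at most $\gamma^2|\mathcal P|/9$ common divisors in $\mathcal P$. Then fewer than $2/\gamma$ members of $\mathcal X$ have at least $\gamma|\mathcal P|$ divisors in $\mathcal P$.*

*Proof.* Otherwise take $j=\lceil2/\gamma\rceil\le3/\gamma$ such members. Together they have at least $j\gamma|\mathcal P|-\binom j2\gamma^2|\mathcal P|/9\ge\frac32|\mathcal P|$ divisors in $\mathcal P$, which is impossible. ∎

The next lemma says that the near-divisors of a real number are, asymptotically, no more numerous than the integers without large prime factors.

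**Lemma 4.** *Fix $0<\theta<1$ and $0<\varepsilon<1$. There is a constant $C$ such that the following holds for all large $n$. For every real $t$ with $2n\le t\le\exp(n^\theta)$, at most $(\varrho(1/\theta)+\varepsilon)n$ integers $m\le n$ satisfy $\|t/m\|\le L^{-C}/5$.*

*Proof.* Call such an $m$ a near-divisor, and let $x_m$ be its multiple nearest to $t$. Thus $|x_m-t|\le mL^{-C}/5\le n$.

Let $Q$ range over the powers of two in $[L^2,L^C]$. Let $\mathcal P_Q$ be the set of primes in $(Q,2Q]$, and let $\mathcal P$ be the union of these sets. By Mertens' estimate,

$$\mu:=\sum_{q\in\mathcal P}\frac1q=\log(C/2)+o(1).$$

Choose $C$ so that $5/\mu\le\varepsilon/3$ for large $n$, and put $\gamma=\varepsilon/12$.

Call an integer $x\in[t-n,t+n]$ *popular* if, for some $Q$, it has at least $\gamma|\mathcal P_Q|$ divisors in $\mathcal P_Q$. Two distinct integers in this interval share at most $\log_2(2n)$ prime factors, since each of these divides their difference. On the other hand, $|\mathcal P_Q|=\Omega(L^2/\ell)$. By Lemma 3, each $Q$ gives at most $2/\gamma$ popular integers, so there are $O(\ell)$ in total.

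Let $\omega(m)$ be the number of divisors of $m$ in $\mathcal P$. We count the near-divisors in three classes.

*Class 1: $\omega(m)<\mu/2$.* We have $\sum_{m\le n}\omega(m)\ge\mu n-|\mathcal P|$ and $\sum_{m\le n}\omega(m)^2\le(\mu^2+\mu)n$. Therefore $\sum_{m\le n}(\omega(m)-\mu)^2\le\mu n+o(n)$. This class has at most $5n/\mu\le\varepsilon n/3$ members.

*Class 2: $\omega(m)\ge\mu/2$ and $x_m$ is not popular.* We count the pairs $(m,q)$ with $m$ in this class, $q\in\mathcal P$ and $q\mid m$. Write $m=gq$ with $q\in\mathcal P_Q$. Then $g\le n/Q$, and

$$|x_m-t|\le2Qg\,L^{-C}/5<g/2 .$$

So $x_m$ is the multiple of $g$ nearest to $t$, and it does not depend on $q$. It is divisible by $q$ and is not popular. Hence, for fixed $g$ and $Q$, there are fewer than $\gamma|\mathcal P_Q|$ choices of $q$. The number of pairs is at most

$$\sum_Q\frac nQ\,\gamma|\mathcal P_Q|\le2\gamma\mu n .$$

Each $m$ in the class occurs in at least $\mu/2$ pairs. So the class has at most $4\gamma n=\varepsilon n/3$ members.

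*Class 3: $x_m$ is popular.* The popular integers are positive and at most $2\exp(n^\theta)$. Together they have $O(\ell n^\theta)$ prime factors. The number of $m\le n$ divisible by one of these primes that exceeds $n^\theta L$ is $O(n\ell/L)=o(n)$. Every other $m$ in the class has no prime factor above $n^\theta L$. By Dickman's theorem and the continuity of $\varrho$, there are at most $(\varrho(1/\theta)+o(1))n$ of these.

Adding the three bounds proves the lemma. ∎

**Proof of Theorem 1(a).** Choose a rational $\theta'$ with $\theta<\theta'<\theta^*$, and put $\varepsilon=(\eta-\varrho(1/\theta'))/2>0$. Let $2n\le t\le\exp(n^{\theta'})$. By Lemma 4, at least $\varepsilon n$ members of $E$ satisfy $\|t/m\|>L^{-C}/5$. Since $\theta'<\nu$, for large $n$ we have

$$\lambda\Delta(t)\ge\varepsilon n_1L^{-2C}/25\ge8n^{\theta'}.$$

Lemma 2 bounds the error of (1) by $40n^2\exp(-n^{\theta'})$. Evaluating (1) to within $\exp(-n^{\theta'})$ takes polynomial time, and the total error is below $\exp(-n^\theta)$ for large $n$. The finitely many remaining values of $n$ are handled by enumeration. ∎

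### Random censoring

We now use events at which the number at risk has a very large prime factor. Let $\mathcal A$, $\mathcal B$ and $\mathcal C$ be the sets of primes in

$$(\ell^2,\,2\ell^2],\qquad(L\ell,\,2L\ell],\qquad\big(\sqrt n,\ n/(L\ell^3)\big],$$

respectively. For large $n$ these sets are disjoint. Their sizes are $\Theta(\ell^2/\log\ell)$, $\Theta(L)$ and $\Theta(n/(L^2\ell^3))$, so

$$Z:=|\mathcal A||\mathcal B||\mathcal C|=\Theta\Big(\frac n{L\ell\log\ell}\Big).$$

**Lemma 5.** *Uniformly for $2n\le t\le\exp(n/(L\ell^4))$, only $o(Z)$ triples $(q,r,p)\in\mathcal A\times\mathcal B\times\mathcal C$ satisfy $\|t/(qrp)\|\le1/(5\ell^2)$.*

*Proof.* For such a triple, some multiple of $qrp$ lies within $2rp/5$ of $t$. It must be $x_{r,p}$, the multiple of $rp$ nearest to $t$. Thus $q\mid x_{r,p}$ and $|x_{r,p}-t|\le L\ell p\le n$. Fix $0<\gamma<1$. We count these triples in three steps.

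First, at most $\gamma Z$ of them are such that $x_{r,p}$ has fewer than $\gamma|\mathcal A|$ divisors in $\mathcal A$. Discard those.

Second, fix $p$. Two distinct values of $x_{r,p}$ differ by $jp$ with $1\le j\le2L\ell$. Their common divisors in $\mathcal A$ divide $j$, so there are $O(\ell)=o(|\mathcal A|)$ of them. By Lemma 3, the remaining triples with this $p$ give at most $2/\gamma$ values of $x_{r,p}$. A value with fewer than $\gamma^2|\mathcal B|$ divisors in $\mathcal B$ arises from fewer than $\gamma^2|\mathcal B|$ choices of $r$. Discarding all such values, for all $p$, removes at most $2\gamma Z$ triples.

Third, two distinct integers in $[t-n,t+n]$ have at most $\log(2n)/\log L=o(|\mathcal B|)$ common divisors in $\mathcal B$. By Lemma 3, the triples still remaining give at most $2/\gamma^2$ values of $x_{r,p}$ altogether. Each value is positive and has at most $\log(t+n)/\log\sqrt n=o(|\mathcal C|)$ divisors in $\mathcal C$. Since $p\mid x_{r,p}$, only $o(Z)$ triples remain.

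The total is at most $(3\gamma+o(1))Z$, and $\gamma$ is arbitrary. ∎

**Proof of Theorem 2.** Implied constants may depend on $\kappa$. For each $(q,r)\in\mathcal A\times\mathcal B$, the prime number theorem gives $\Omega(n/(qrL))=\Omega(|\mathcal C|)$ primes $p\in\mathcal C$ for which $qrp$ lies in the upper half of the given range. Distinct triples have distinct products. By Chebyshev's inequality, with probability $1-o(1)$ the set $E$ contains $\Omega(Z)$ of these products. Without censoring this is certain.

On this event, Lemma 5 gives

$$\Delta(t)=\Omega(Z/\ell^4)=\Omega\Big(\frac n{L\ell^5\log\ell}\Big)\qquad\text{for }2n\le t\le\exp\big(n/(L\ell^4)\big).$$

For large $n$, Lemma 2 therefore applies with $b=n_1/(L\ell^6)$. ∎

### The number of values

Separating off the large prime factors, as we do next, follows Bleicher and Erdős [19].

**Proof of Proposition 3.** Call $m\le n$ *rough* if it has a prime factor above $n/L$. By Mertens' estimate, the number of rough integers is at most some integer $H=\Theta(n\ell/L)$. The values of $R_m$ at these integers form a nondecreasing sequence in $\{0,\dots,n\}$. There are at most $\binom{n+H}H=\exp(O(n\ell^2/L))$ such sequences.

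The sequence determines $W=\sum R_m/m$, where the sum is over rough $m\in E$. The number $V+W$ lies in $[-n,n]$. Its denominator divides the least common multiple of the integers up to $n$ that are not rough, which is at most $n^{\pi(n/L)}=\exp(O(n/L))$. This proves the bound on the number of values.

Some value of $|V|$ therefore has probability at least $\exp(-O(n\ell^2/L))$, and $\mathrm{pv}$ jumps by that amount there. A continuous function must miss by at least half of the jump at some point, up to an arbitrarily small loss. ∎

## Hardness Above the Threshold

We encode a matching problem among the last few patients at risk. We then add enough events to reach density $\eta$, choosing them so that they do not mask the encoding.

### Encoding a matching

Take an instance of three-dimensional matching with $|U_1|=|U_2|=|U_3|=k$ and triples $T_1,\dots,T_N$. We may assume that each element lies in one, two or three triples, so that $k\le N$. We may also assume that $N$ is large.

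Let $q_1<\dots<q_N=A$ be the first $N$ primes, and let $X=A^{20}$. Put $r_0=0$ and $r_i=q_1+\dots+q_i\le A^2$. Choose the following *special* primes.

* For each element $u$, choose a distinct prime $p_u\in(X,\,X+X/(4A)]$. The primes for $U_1$ are to be smaller than those for $U_2$, which are to be smaller than those for $U_3$.
* For each $i$, choose a prime $s_i\in(q_iX+X/2,\ q_iX+3X/4]$.

They exist by the result on short intervals. They have size polynomial in $N$, so they can be found by direct search. Put $s_0=0$ and $M=s_N$, and define

$$E_1=\{s_1,\dots,s_N\}\cup\{q_ip_u:u\in T_i\},\qquad w=\sum_i\frac{r_i}{s_i}+\sum_u\frac1{p_u}\Big(1+\sum_{i:\,u\in T_i}\frac{r_{i-1}}{q_i}\Big).$$

The three positions $q_ip_u$ with $u\in T_i$ lie in $(q_iX,\,q_iX+X/4]$. They are therefore inside the window $(s_{i-1},s_i]$, at distance at least $X/4$ from both ends.

For any $z\in\{0,1\}^M$, put $Y_{i,u}=(R_{q_ip_u}-r_{i-1})/q_i$. Then

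$$V_{E_1}+w=\sum_{m\in E_1}z_m-\sum_i\frac{R_{s_i}-r_i}{s_i}-\sum_u\frac1{p_u}\Big(\sum_{i:\,u\in T_i}Y_{i,u}-1\Big).\tag{4}$$

**Lemma 6.** *(i) If a matching exists, then some $z\in\{0,1\}^M$ with $r_N$ ones has $V_{E_1}=-w$.*

*(ii) If, for some $z\in\{0,1\}^M$, no special prime divides the reduced denominator of $V_{E_1}+w$, then a matching exists.*

*Proof.* (i) Place $q_i$ ones in window $i$. If $T_i$ is in the matching, use the first $q_i$ positions of the window. Otherwise use the $q_i$ positions just before $s_i$. Then $z$ vanishes on $E_1$ and $R_{s_i}=r_i$. Moreover, $Y_{i,u}$ is 1 for matched triples and 0 for the others. So (4) is zero.

(ii) Each special prime occurs in the denominator of only one term of (4). The term for $s_i$ gives $R_{s_i}\equiv r_i\pmod{s_i}$. Since $0\le R_{s_i}\le s_i$ and $0<r_i<s_i$, we get $R_{s_i}=r_i$. As $R_m$ is nondecreasing, it follows that $0\le Y_{i,u}\le1$.

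Now multiply $\sum_{i:\,u\in T_i}Y_{i,u}-1$ by the product of the primes $q_i$ that occur in it, of which there are at most three. The result is an integer divisible by $p_u$, of absolute value at most $2A^3<p_u$. Hence

$$\sum_{i:\,u\in T_i}Y_{i,u}=1\qquad\text{for every }u.\tag{5}$$

The $q_i$ are distinct primes, so (5) forces each $Y_{i,u}$ to be an integer, and thus 0 or 1.

If $T_i=(u_1,u_2,u_3)$, the order of the primes $p_u$ gives $Y_{i,u_1}\le Y_{i,u_2}\le Y_{i,u_3}$. By (5), each of these three quantities sums to $k$ over all $i$. So they are equal for every $i$. By (5) again, the triples for which they equal 1 form a matching. ∎

### Completing the cohort

Let $\theta>\theta^*$. After decreasing $\theta$, we may assume that it is rational. Choose a rational $\alpha$ with $\theta(\eta)<\alpha<1$. If $\theta\le\nu$, then necessarily $\theta>\theta(\eta)$, and in this case we also require $\alpha<\theta$.

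Fix an integer $c>2/\min\{\alpha,\nu\}$. Put $n=M^c$, and let $M'$ be an integer with $M'\sim n/L$. Thus $n$ is polynomial in $N$, and $M\le n^{\min\{\alpha,\nu\}/2}<M'$.

Let $E_0$ be the set of integers in $(M',n]$ that have no prime factor above $n^\alpha$ and no special prime factor. There are at most $4N$ special primes, and all exceed $X$. For large $N$, therefore,

$$|E_0|\ge\big(\varrho(1/\alpha)-o(1)\big)n-M'-\frac{4Nn}X\ge\eta n .$$

Let $D=\mathrm{lcm}(E_0)$. No special prime divides $D$, and

$$V_{E_0}\in D^{-1}\mathbb Z,\qquad D\le n^{\pi(n^\alpha)}=\exp(O(n^\alpha)).$$

Finally, put $E=E_0\cup E_1$, so that $V_E=V_{E_0}+V_{E_1}$. Both $E_0$ and $E$ are admissible censoring patterns in Theorem 1.

**Proof of Theorem 1(b).** Suppose that we have an oracle for the $p$-value with error at most $\delta=\exp(-n^\theta)$. The statistics $V_{E_0}$ and $V_E$ take values in known lattices, whose spacings have $O(n)$ bits. For either statistic, two oracle calls therefore estimate the probability that its absolute value lies in a given interval, with error at most $2\delta$. In particular, for $v_0\in D^{-1}\mathbb Z$ we can estimate

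$$\sigma(v_0)=\Pr\big(|V_E|=|v_0-w|\big).$$

If there is no matching, then $\sigma(v_0)=0$ for every such $v_0$. Indeed, suppose that $V_E=\pm(v_0-w)$ for some $z$. Replacing $z$ by $1-z$ if necessary gives $V_{E_1}+w=v_0-V_{E_0}\in D^{-1}\mathbb Z$. Lemma 6(ii), which does not restrict the number of ones, then gives a matching.

It remains to find at most two values $v_0$ such that, if there is a matching, one of them has $\sigma(v_0)>4\delta$. The oracle then decides the instance.

*Case 1: $\theta>\nu$.* Take any labeling with $n_1$ ones, exactly $r_N$ of which are in the first $M$ positions. Let $v_0$ be its value of $V_{E_0}$. If there is a matching, replacing the first $M$ labels by those of Lemma 6(i) leaves $V_{E_0}$ unchanged and gives $V_E=v_0-w$. Hence

$$\sigma(v_0)\ge n^{-n_1}=\exp(-n^{\nu+o(1)})>4\delta .$$

*Case 2: $\theta\le\nu$, so that $\alpha<\theta\le\nu$.* We first use the oracle on $E_0$ to find a value of large probability. Start with the set $\{0,1/D,\dots,n\}$ of possible values of $|V_{E_0}|$. Bisect it repeatedly, keeping the half with the larger estimated probability.

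A step that starts with probability $\beta\ge24\delta$ keeps at least $\beta/2-4\delta\ge\beta/3$. There are $O(n^\alpha)$ steps and $\alpha<\theta$, so the condition $\beta\ge24\delta$ holds throughout. We end at a single value $v_1$. One of the two candidates $v_0=\pm v_1$ satisfies

$$\Pr(V_{E_0}=v_0)\ge\exp(-O(n^\alpha)).\tag{6}$$

The variable $R_{M'}$ is hypergeometric with mean $h=\lambda M'=n^{\nu+o(1)}$. Since $\nu>\alpha$, the probability that $|R_{M'}-h|>h/2$ is negligible compared with (6). So (6) remains true if we also require $|R_{M'}-h|\le h/2$. On this event, since $h\le M'/2$, the first $M'$ positions contain at least $h/2\ge M$ ones and at least $h/2\ge M$ zeros.

Now condition on $R_{M'}$ and on the labels after position $M'$. These determine $V_{E_0}$, and the first $M'$ labels are still uniformly arranged. If there is a matching, they begin with the sequence of Lemma 6(i) with probability at least $n^{-M}\ge\exp(-n^\alpha)$. In that event $V_E=v_0-w$. Therefore

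$$\sigma(v_0)\ge\exp(-O(n^\alpha))>4\delta .$$

In both cases the reduction is deterministic and runs in time polynomial in $N$. ∎
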